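# KEEPING THE SINGLE-TEST ENERGY THRESHOLD OVER $N$ ADAPTIVE SUBSPACE TESTS TAKES $r+\tilde\Theta(\sqrt N)$ COMPRESSIVE MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random matrix with slightly more than $r$ rows can test whether a noisy vector in $\mathbb R^n$ lies in an $r$-dimensional subspace. We ask how many rows $m$ are needed when one hidden matrix serves $N$ tests, and each vector and subspace may depend on the earlier decisions. We assume $n\ge 2m$, a false alarm level between $e^{-(m-r)/16}$ and $1/32$, and a missed detection probability of at most $1/4$ per test.

We prove that, for every fixed linear measurement scheme and every detector, the required energy off the subspace grows at least in proportion to $1+N/(m-r)^2$. Conversely, $m=r+O(\sqrt N\log^4N)$ Gaussian rows and a randomized threshold retain the single-test energy up to a constant. The subspace dimension is thus paid once, with coefficient one, whereas the known privacy-based construction uses order $r\sqrt N$ rows. When $r\le cm$ and $N\le cm^3$ for a small constant $c$, a second detector attains the lower bound up to a constant factor.

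**Index Terms:** subspace detection, compressed sensing, adaptive queries

## 1. INTRODUCTION

We consider a sensor that takes $m$ linear measurements of each incoming vector $x_t\in\mathbb R^n$, always with the same matrix. Given a subspace $S_t$ of dimension at most $r$, it must decide between

$$\mathcal H_0: x_t\in S_t\qquad\text{vs.}\qquad \mathcal H_1:\operatorname{dist}(x_t,S_t)\ge M. \tag{1}$$

Azizyan and Singh [1], building on the missing data analysis of [2], treated a single such test with noise of variance $\sigma^2$ in each coordinate. They showed that energy $M^2$ of order $\sigma^2n$ is necessary and sufficient for exponentially small error. They stress two features of their scheme: it needs little more than $r$ measurements, and the subspaces need not be known in advance. They also propose sequential basis learning as an application.

In such applications the matrix is reused under feedback. A basis learner picks its next subspace from earlier decisions, and an intruder picks the next signal after seeing which ones raised an alarm. The pair $(x_t,S_t)$ then depends on the matrix, and the analysis of [1] no longer applies. We determine how far the two features survive.

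Feedback has mostly been studied for norm estimation. Hardt and Woodruff [3] broke every linear sketch with polynomially many queries. Ahmadian, Cohen and Stemmer [4] gave a quadratic attack with a weaker failure guarantee. Cohen and Stemmer [5] recently showed that $O(m^2\log m)$ queries defeat every responder at constant accuracy. These results concern a responder that must accept a whole ball of inputs. A detector for (1) need only accept pure noise off the subspace.

On the positive side, a union bound over decision sequences gives $m=r+O(N)$. The differential privacy method of [6] combines $\tilde O(\sqrt N)$ independent sketches, and [7] applies it to least squares residuals. Each sketch needs more than $r$ rows, so the total is of order $r\sqrt N$ or more. If $m<2r$, there is no room for even two sketches.

We show that $m=r+\tilde O(\sqrt N)$ rows keep the single-test energy threshold, for every $r$. We also show that no scheme does so with $m-r=o(\sqrt N)$. The lower bound gives a tradeoff between energy and number of tests, which we match up to constants when $r\le cm$ and $N\le cm^3$.

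Several ideas come from earlier work. Our attack accumulates Gaussian perturbations weighted by the responses, as in [4]. Deriving accuracy from stability comes from adaptive data analysis [8, 9], and charging only for alarms is the sparse vector idea [10]. A relative entropy bound on what answers reveal about a Gaussian matrix appears in [5]. The main new step is a coupling of random subspaces that controls the residual without splitting the measurements.

## 2. MEASUREMENT MODEL AND TEST STATISTIC

A random matrix $A\in\mathbb R^{m\times n}$ is drawn once. In round $t=1,\dots,N$, a *strategy* chooses $(x_t,S_t)$ using only the earlier decisions and its own independent randomness. The detector knows $A$, $S_t$ and $\sigma>0$. It observes

$$y_t=A(x_t+w_t),\qquad w_t\sim\mathcal N(0,\sigma^2I_n)\ \text{independent},$$

and announces $b_t\in\{0,1\}$, where $1$ is an alarm.

A *scheme* consists of a distribution for $A$ and a detector, which may be randomized and have unlimited memory. It is *reliable at energy $M^2$* if, for every strategy and every $t\le N$,

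$$\mathbb P(x_t\in S_t,\ b_t=1)\le\alpha,\qquad \mathbb P(\operatorname{dist}(x_t,S_t)\ge M,\ b_t=0)\le 1/4 .$$

Throughout, $c$ and $C$ are positive universal constants that may change between statements, and

$$d=m-r\ge1,\qquad n\ge2m,\qquad e^{-d/16}\le\alpha\le\tfrac1{32},\qquad E_0=\sigma^2n\sqrt{\log(1/\alpha)/d}.$$

For $N=1$ and large $d$, the results below show that $E_0$ is the optimal energy up to constants. When $\alpha$ is exponentially small in $d$, it has the order $\sigma^2n$ found in [1].

In our constructions $A$ has i.i.d. $\mathcal N(0,1)$ entries, so its row space $U$ is uniformly distributed. Let $P_V$ be the orthogonal projection onto a subspace $V$, and define the normalized residual

$$\rho_V(x,S)=\frac{\min_{s\in S}\|P_V(x-s)\|^2}{\dim V-\dim S}.$$

The statistic of [1], divided by $\sigma^2$, is $X_t=\sigma^{-2}\min_{s\in S_t}\|P_U(x_t+w_t-s)\|^2$. Given $A$, the past and $(x_t,S_t)$, it is noncentral chi-square:

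$$X_t\sim\chi^2_D(\lambda),\qquad D=m-\dim S_t,\qquad \lambda=D\rho_U(x_t,S_t)/\sigma^2 .$$

With $\tau=4\sqrt{D\log(1/\alpha)}$, we raise an alarm when

$$X_t>D+\tau(1+\zeta_t), \tag{2}$$

where the $\zeta_t\in[0,1]$ are independent random offsets.

## 3. MAIN RESULTS

Fix $0<\delta\le1/4$ and $1\le k\le N$, and put $L=\log(2N/\delta)$. We first show that residuals stay concentrated under feedback that depends on them gently.

A *$\kappa$-soft procedure* chooses, in each round, a pair $(x_t,S_t)$ and a function $p_t:[0,\infty)\to(0,1)$ whose log-odds are $\kappa$-Lipschitz in $\log\rho$ for $\rho>0$. It then receives a bit equal to $1$ with probability $p_t(\rho_U(x_t,S_t))$. It has no other access to $U$. It stops after $N$ rounds or $k$ ones, whichever comes first.

**Theorem 1.** *Let $\kappa\ge1$ and $0<\epsilon\le1/2$, and suppose*

$$m-r\ \ge\ C\left(\frac{\kappa\sqrt k\,L^2}{\epsilon}+\frac{L^3}{\epsilon^2}\right).$$

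*For every $\kappa$-soft procedure, with probability at least $1-\delta/2$, all its pairs satisfy*

$$e^{-\epsilon}\operatorname{dist}^2(x_t,S_t)\le(n-\dim S_t)\,\rho_U(x_t,S_t)\le e^{\epsilon}\operatorname{dist}^2(x_t,S_t).$$

The required excess $m-r$ depends on neither $r$ nor $n$. Without noise, we obtain a statement about least squares costs.

**Corollary 1.** *Let $0<\epsilon\le1/2$ and $m\ge r+C\sqrt N L^3/\epsilon^2$. Consider $N$ adaptively chosen triples $(x_t,S_t,a_t)$ with $a_t>0$. From $Ax_t$ one can distinguish $\operatorname{dist}^2(x_t,S_t)\le a_t$ from $\operatorname{dist}^2(x_t,S_t)\ge(1+\epsilon)a_t$, with all answers correct with probability at least $1-\delta$.*

With noise we use the test (2). Let $\zeta_t$ be $\frac12+Y_t/(2L)$ clipped to $[0,1]$, where $Y_t$ is standard logistic.

**Theorem 2.** *Run this test for $N$ rounds or until the $k$-th alarm. Suppose*

$$m\ge r+C\sqrt k\,L^4\qquad\text{and}\qquad M^2\ge27E_0 .$$

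*Then, for every strategy, each round has false alarm probability at most $\alpha$ and missed detection probability at most $\alpha+\delta$. The probability of any error at all is at most $N\alpha+\delta$.*

Taking $k=N$ covers arbitrary feedback. In sequential basis learning each alarm adds a vector to the basis, so $k=r$. A stream of $N$ vectors then needs only $r+O(\sqrt r\,L^4)$ measurements per test.

The next theorem shows that the square root cannot be improved.

**Theorem 3.** *Every scheme that is reliable at energy $M^2$ satisfies*

$$M^2\ \ge\ c\,E_0\left(1+\frac{N}{(m-r)^2}\right).$$

To attain this bound for $N\gg m^2$, we deliberately weaken half of the measurements. Let $h=\lfloor m/2\rfloor$, $K\ge1$ and $\Lambda=\operatorname{diag}(I_h,K^{-1/2}I_{m-h})$. If $\|A\|>3\sqrt n$, never raise an alarm. Otherwise form

$$\tilde y_t=\frac{\Lambda y_t}{3\sigma\sqrt n}+\mathcal N\Big(0,\ I-\frac{\Lambda AA^T\Lambda}{9n}\Big).$$

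Apply (2) to $X_t=\operatorname{dist}^2(\tilde y_t,\Lambda AS_t)$, with $\mathbb P(\zeta_t\le z)=\sin^2(\pi z/2)$. This detector uses no memory.

**Theorem 4.** *Let $r\le cm$ and $M^2\ge CKE_0$. For every strategy, each round of this test has false alarm probability at most $\alpha$, and missed detection probability at most*

$$\alpha+\frac{CN}{m^2}\Big(\frac1K+\frac1m\Big).$$

Combining Theorem 3 with Theorem 2 (for $k=N$, $\delta=1/5$) and Theorem 4 (for $K=C(1+N/m^2)$) gives the following.

**Corollary 2.** *Let $M_*^2$ be the infimum of the energies at which some scheme is reliable.*

1. *If $m\ge r+C\sqrt N\log^4(2N)$, then $M_*^2\le27E_0$.*
2. *If $M_*^2\le aE_0$, then $m\ge r+c\sqrt{N/a}$.*
3. *If $r\le cm$ and $N\le cm^3$, then $M_*^2\asymp E_0(1+N/m^2)$.*

## 4. CONCLUSION

One hidden matrix can serve about $(m-r)^2$ adaptive subspace tests at the single-test energy threshold, and no more. Up to logarithmic factors, this holds however large $r$ is, and even if the subspace changes in every round.

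Three questions remain. We do not know whether the logarithms in Theorem 2 can be removed for all $r$. We do not know whether Theorem 3 is attained when $m-r\ll r$ and $N\gg(m-r)^2$. Finally, our false alarm probabilities can be exponentially small in $m-r$, as in [1], but our missed detection bounds are not.

## 5. PROOFS

We use four published facts.

**(F1)** [11] Let $Y$ be the squared length of the projection of a fixed unit vector of $\mathbb R^D$ onto a uniform $j$-dimensional subspace. For $0<\xi<1$, $\mathbb P(|Y-j/D|>\xi j/D)\le2e^{-\xi^2j/12}$.

**(F2)** [12] If $X\sim\chi^2_D(\lambda)$, each of the events $X\ge D+\lambda+2\sqrt{(D+2\lambda)u}+2u$ and $X\le D+\lambda-2\sqrt{(D+2\lambda)u}$ has probability at most $e^{-u}$.

**(F3)** [13] The singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$.

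**(F4)** [14] If $\mu$ has density $f$ relative to a standard Gaussian $\gamma$, and $\sqrt f$ is locally Lipschitz, then $\mathrm{KL}(\mu\|\gamma)\le\frac12\mathbb E_\mu\|\nabla\log f\|^2$.

For the upper bounds we fix the randomness of the strategy or procedure. It then becomes a finite binary tree with a pair $(x,S)$ at each node. Almost surely, all the random projections and Gaussian blocks below are injective on $S+\operatorname{span}(x)$ at every node.

**Lemma 1.** *Let $x\notin S$, let $P_V$ be injective on $S+\operatorname{span}(x)$, and put $D=\dim V-\dim S$. Let $V'$ be a uniform subspace of $V$ of codimension $j<D$, and let $0<\xi<1$.*

*(a) $\mathbb P(|\rho_{V'}/\rho_V-1|>\xi)\le2e^{-\xi^2(D-j)/12}$.*

*(b) If $j\le D/4$, then $\mathbb P(|\log(\rho_{V'}/\rho_V)|>2\xi j/D)\le2e^{-\xi^2j/12}$.*

*Proof.* Let $W=V\ominus P_VS$, which has dimension $D$, and let $F=V\ominus V'$. The numerator of $\rho_V$ is $\|P_Wx\|^2$. That of $\rho_{V'}$ is

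$$\operatorname{dist}^2(P_Vx,\ P_VS+F)=\operatorname{dist}^2(P_Wx,\ P_WF).$$

By rotation invariance, $P_WF$ is a uniform $j$-dimensional subspace of $W$. Hence $\rho_{V'}/\rho_V=(1-Y)/(1-j/D)$ with $Y$ as in (F1). For (a), apply (F1) to $1-Y$. For (b), apply it to $Y$ and note that $\log$ is $2$-Lipschitz on $[1/2,1]$. □

**Lemma 2.** *Let $\mathbb P,\mathbb P'$ be the laws of two random descents through a finite binary tree whose paths contain at most $k$ ones. Let $\mathcal B$ be a set of nodes. Suppose that, at every strict ancestor of a node in $\mathcal B$, the log-odds of the next bit under the two laws differ by at most $1/(3\sqrt k)$. Then*

$$\mathbb P'(\text{visit }\mathcal B)\le\sqrt{e\,\mathbb P(\text{visit }\mathcal B)}.$$

*Proof.* We may assume that the transition probabilities agree at all other nodes. At a given node let them be $p,p'$, with $\Delta=\operatorname{logit}p'-\operatorname{logit}p$. Since $p'-p=p'(1-p)(1-e^{-\Delta})$,

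$$\frac{p'^2}{p}e^{-1/k}+\frac{(1-p')^2}{1-p}=1+\frac{p'^2}{p}\Big[(1-p)(1-e^{-\Delta})^2-(1-e^{-1/k})\Big].$$

The bracket is at most $4/(9k)-1/(2k)<0$. So the squared likelihood ratio, multiplied by $e^{-1/k}$ for each one, is a $\mathbb P$-supermartingale. The final likelihood ratio therefore has second moment at most $e$, and Cauchy–Schwarz gives the claim. □

**Proof of Theorem 1.** Nodes with $x\in S$ have all residuals equal to zero and need no attention. We enlarge $U$ in small steps and show that no step changes the residuals at the visited nodes by much. Set

$$\xi=\frac{\epsilon}{4L},\qquad \ell=\lceil240L/\xi^2\rceil,\qquad \omega=2e^{-20L}.$$

For large $C$, the hypothesis gives

$$d\ge8\ell\qquad\text{and}\qquad \kappa\cdot\frac{4\xi\ell}{d}\le\frac1{3\sqrt k}. \tag{3}$$

Since $n-m\ge\ell$, there are dimensions $m=\nu_0<\dots<\nu_I=\min(n,m+k\ell)$, with $I\le k$ and all gaps in $[\ell,2\ell]$. Extend $U$ to a uniform chain $U=U_0\subset\dots\subset U_I$ with these dimensions.

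*The largest subspace.* A node is determined by its round and the positions of the earlier ones, so there are at most $N^k$ nodes. If $\nu_I<n$, apply Lemma 1(a) with $V=\mathbb R^n$ and deviation $\epsilon/4$. It shows that

$$|\log(\rho_{U_I}/\rho_{\mathbb R^n})|\le\epsilon/2\quad\text{at every node}, \tag{4}$$

except with probability $2N^ke^{-\epsilon^2k\ell/192}\le\delta/4$. If $\nu_I=n$, then (4) is trivial.

*One step.* Fix $i$, and write $E=U_i$, $G=U_{i-1}$ and $j=\nu_i-\nu_{i-1}$. Call a node *bad* if

$$|\log(\rho_G/\rho_E)|>2\xi j/(\nu_i-r).$$

Given $E$, we generate $(G,U)$ as follows.

1. Draw $G$ and an $m$-dimensional subspace $U'$ uniformly and independently in $E$.
2. Put $U^-=U'\cap G$, which almost surely has dimension $m-j$.
3. Draw $U$ uniformly among the $m$-dimensional subspaces with $U^-\subset U\subset G$.

This construction is invariant under rotations of $E$. Hence each of the nested pairs $(U,G)$, $(U^-,U)$ and $(U^-,U')$ is uniformly distributed. In particular, $(U,G,E)$ has the correct law.

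Consider three runs of the procedure, driven by $\rho_U$, $\rho_{U^-}$ and $\rho_{U'}$. For $V\in\{U,U'\}$, call a node *$V$-unstable* if $|\log(\rho_{U^-}/\rho_V)|>4\xi\ell/d$. At any other node, (3) shows that the runs driven by $V$ and $U^-$ satisfy the log-odds condition of Lemma 2.

Given $(E,U')$, the run driven by $U'$ is independent of $G$ and $U^-$, which are uniform in $E$ and $U'$ respectively. By Lemma 1(b), it visits a bad or $U'$-unstable node with probability at most $2N\omega$.

Condition on all the subspaces, and apply Lemma 2 to the set of first such nodes along paths. Averaging with Jensen's inequality, the run driven by $U^-$ visits a bad node with probability at most $\sqrt{2eN\omega}$.

Similarly, Lemma 1(b) shows that the run driven by $U$ visits a $U$-unstable node with probability at most $N\omega$. Apply Lemma 2 again, now to the bad nodes with no $U$-unstable strict ancestor. The run driven by $U$, which is the actual run, thus visits a bad node with probability at most

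$$N\omega+\sqrt e\,(2eN\omega)^{1/4}\le4e^{-4L}.$$

*Summing the steps.* These probabilities total at most $4Ne^{-4L}\le\delta/4$. Outside the corresponding events, every visited node satisfies

$$|\log(\rho_U/\rho_{U_I})|\le2\xi\sum_i\frac{\nu_i-\nu_{i-1}}{\nu_i-r}\le2\xi\log\Big(1+\frac{k\ell}d\Big)\le2\xi L=\frac\epsilon2 .$$

Combine this with (4) and $\rho_{\mathbb R^n}=\operatorname{dist}^2(x,S)/(n-\dim S)$. □

**Proof of Corollary 1.** Answer $1$ with log-odds

$$\frac{8L}{\epsilon}\log\frac{(n-\dim S_t)\,\rho_U(x_t,S_t)}{a_t\sqrt{1+\epsilon}},$$

or with probability $e^{-L}$ if $\rho_U=0$. Apply Theorem 1 with $k=N$, $\kappa=8L/\epsilon$ and accuracy $\epsilon/8$. Since $\frac12\log(1+\epsilon)\ge\epsilon/4$, a round with an accurate residual errs with conditional probability at most $e^{-L}=\delta/(2N)$. □

**Lemma 3.** *Let $D\ge d$, $\tau=4\sqrt{D\log(1/\alpha)}$ and $X\sim\chi^2_D(\lambda)$.*

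*(a) If $\lambda=0$, then $\mathbb P(X\ge D+\tau)\le\alpha$. If $\lambda\ge4\tau$, then $\mathbb P(X\le D+2\tau)\le\alpha$.*

*(b) For all $\lambda$, $\mathbb P(X\le D+2\tau)\le2e^{-\lambda/(48\tau)}$.*

*(c) Let $\varphi$ be nondecreasing, Lipschitz, and constant on each side of $[D+\tau,D+2\tau]$. Then $p(\lambda)=\mathbb E\varphi(X)$ satisfies $0\le p'(\lambda)\le3\,\mathbb E\varphi'(X)$.*

*Proof.* The range of $\alpha$ gives $\sqrt D\le\tau\le D$. The first claim follows from (F2).

For $\lambda\ge4\tau$, (F2) bounds $\mathbb P(X\le D+2\tau)$ by $e^{-u}$ with $u=\lambda^2/(16(D+2\lambda))$. This $u$ increases in $\lambda$, so $u\ge\tau^2/(9D)\ge\log(1/\alpha)$, which proves (a). Also $D+2\lambda\le3\lambda\tau$, which gives (b). For $\lambda<4\tau$, (b) is trivial.

For (c), write $\chi^2_D(\lambda)$ as a Poisson mixture of central laws. Differentiating and integrating by parts gives $p'(\lambda)=\mathbb E\varphi'(\chi^2_{D+2}(\lambda))$. Term by term, the density of $\chi^2_{D+2}(\lambda)$ at $x$ is at most $x/D$ times that of $\chi^2_D(\lambda)$. Finally, $x\le3D$ on the support of $\varphi'$. □

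**Proof of Theorem 2.** Let $\varphi(x)$ be the logistic function of $2L\big((x-D)/\tau-\frac32\big)$, with this argument clipped to $[-L,L]$. It differs from the alarm probability of (2) at $X_t=x$ by at most $e^{-L}$. So the actual run can be coupled with a run that uses $\varphi$, except with probability $Ne^{-L}=\delta/2$.

The latter run is soft. Indeed, $\varphi'\le(2L/\tau)\varphi(1-\varphi)\mathbf 1\{x\le D+2\tau\}$. Concavity gives $\mathbb E[\varphi(1-\varphi)]\le p(1-p)$, and clipping gives $p(1-p)\ge e^{-L}/4$. By Lemma 3(b,c),

$$\frac{\lambda p'(\lambda)}{p(1-p)}\le6L\,\frac\lambda\tau\,\min\{1,\ 2e^{L-\lambda/(48\tau)}\}\le CL^2 .$$

Apply Theorem 1 with $\kappa=CL^2$ and $\epsilon=1/2$. With probability at least $1-\delta$, every actual round in which $\mathcal H_1$ holds has

$$\lambda\ge e^{-1/2}\frac{DM^2}{\sigma^2n}\ge16\sqrt{D\log(1/\alpha)}=4\tau .$$

The noise is fresh in each round, so Lemma 3(a) gives all three claims. □

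**Proof of Theorem 3.** *Reduction to $d$ measurements.* The strategy draws one uniform $r$-dimensional subspace $S$ and uses it in every round. Let $U$ be the row space of $A$, and put $W=U\cap S^\perp$ and $W'=U\ominus W=P_US$. Almost surely $\dim W\le d$.

The strategy sends $x_t=\sigma u_t+Rv_t$, where $u_t\in S^\perp$ is specified below and $v_t$ is a fresh standard Gaussian vector in $S$. The vector $P_{W'}v_t$ is nondegenerate on $W'$. So deleting the term $\sigma P_{W'}u_t$ from every observation changes the law of the interaction by a total variation distance that tends to $0$ as $R\to\infty$. This follows by dominated convergence, because below $\|u_t\|$ is bounded by a random variable that does not depend on $R$.

We use only finitely many strategies. For large $R$ we may therefore assume that $u_t$ enters the observation only through $Pu_t+\mathcal N(0,P)$, where $P=P_W$, at the price of error bounds $2\alpha$ and $0.26$.

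*The attack.* Put

$$\theta=\sqrt{\frac{\log(1/(2\alpha))}{2d}},\qquad a^2=\frac{10^4M^2}{\sigma^2(n-m)}.$$

Let $g_0,g_1,\dots$ be standard Gaussian in $S^\perp$, and let $s_1,s_2,\dots$ be uniform on $[0,a]$, all independent. Define

$$z_1=g_0,\qquad u_t=s_tz_t+\sqrt\theta\,g_t,\qquad z_{t+1}=z_t-b_tg_t/\sqrt N .$$

Let $f_t(s)$ be the probability of an alarm in round $t$ when $s_t$ is set to $s$.

At $s=0$, the observation in $W$ is $\mathcal N(0,(1+\theta)P)$, independently of the past. Its likelihood ratio against pure noise has second moment $(1-\theta^2)^{-\dim W/2}\le e^{d\theta^2}$. Comparing with the strategy that sends $u_t=0$ in this round, Cauchy–Schwarz gives

$$f_t(0)\le\sqrt{2\alpha e^{d\theta^2}}=(2\alpha)^{1/4}\le\tfrac12 .$$

The decisions do not depend on the vectors $(I-P)g_i$. Condition on everything else. At $s=a$, the vector $(I-P)u_t$ is then centered Gaussian with covariance at least $a^2I$, on a space of dimension at least $n-m$. The Chernoff bound gives $\mathbb P(\chi^2_\nu\le10^{-4}\nu)\le0.02$ for all $\nu\ge1$. So $\mathcal H_1$ holds with probability at least $0.98$, and $f_t(a)\ge0.72$.

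If $a^2\le\theta$, the same reasoning would give $f_1(0)\ge0.72$. Hence $a^2>\theta$.

*The potential.* Given $A$, $S$ and the past, the alarm probability is a function of $Pu_t$ with bounded gradient, being a Gaussian convolution of a bounded function. Gaussian integration by parts in $g_t$ yields

$$\mathbb E\big[b_t\langle g_t,Pz_t\rangle\big]=\frac{\sqrt\theta}a\int_0^af_t'(s)\,ds\ge\frac{\sqrt\theta}{5a}.$$

Consequently

$$\mathbb E\|Pz_{t+1}\|^2\le\mathbb E\|Pz_t\|^2-\frac{2\sqrt\theta}{5a\sqrt N}+\frac dN .$$

Summing over $t$, with $\mathbb E\|Pz_1\|^2\le d$, gives $0\le2d-2\sqrt{N\theta}/(5a)$. Thus $a^2\ge\theta\max\{1,N/(25d^2)\}$. Since $n-m\ge n/2$, the theorem follows. □

For Theorem 4 we need an information bound. Let $G$ be a standard Gaussian matrix with $n$ columns. Consider a finite process that keeps a subspace $Z$, initially $\{0\}$, and takes steps of two kinds.

- A *toss* gives heads with probability $\sin^2\vartheta(G)$. Here $\vartheta\in[0,\pi/2]$ is locally Lipschitz in $GP_{Z^\perp}$ for fixed $GP_Z$. The *cost* of the toss is $4\|\nabla\vartheta(G)P_{Z^\perp}\|_F^2$.
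- A *disclosure* shows $Gq$ for a unit vector $q\perp Z$, and adds $q$ to $Z$.

The outcomes of earlier tosses determine the next step. The process ends by disclosing a basis of the remaining space $Z^\perp$.

**Lemma 4.** *Let $\mathbb P$ be the law of the record of this process. Let $\mathbb Q$ be the law in which each toss has the same conditional probability given the earlier record, but each disclosed vector is a fresh standard Gaussian. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac12\mathbb E_{\mathbb P}[\text{total cost}]$.*

*Proof.* For toss $i$, let $\Gamma_i$ be the gradient in $G$ of the log-probability of its outcome, multiplied on the right by the current $P_{Z^\perp}$. Given $G$, the $\Gamma_i$ are martingale differences whose conditional second moments are at most the costs. So $\Gamma=\sum_i\Gamma_i$ satisfies $\mathbb E\|\Gamma\|_F^2\le\mathbb E[\text{total cost}]$.

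By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the expected sum, over disclosures, of the conditional divergence of $Gq$ from a standard Gaussian. Conditioning also on $GP_{q^\perp}$ can only increase this.

The conditional density of $Gq$ relative to the Gaussian is then proportional to the likelihood of the earlier tosses. Its logarithmic gradient is the sum of $\Gamma_iq$ over those tosses. This sum equals $\Gamma q$, because every later $\Gamma_i$ annihilates $q$. Now apply (F4) and use $\sum_q\|\Gamma q\|^2=\|\Gamma\|_F^2$. □

**Proof of Theorem 4.** False alarms are handled by Lemma 3(a). For missed detections we may assume that $m$ is large and $N\le m^3$, since the bound is otherwise trivial.

Put $u_t=x_t/(3\sigma\sqrt n)$. We analyze the process in which $\tilde y_t=\Lambda Au_t+\mathcal N(0,I)$ for every $A$. By (F3), it agrees with the actual one except with probability $2e^{-n/2}$. Let $A_1$ be the first $h$ rows of $A$ and $A_2$ the rest. The noncentrality in round $t$ is

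$$\lambda=\min_{v\in u_t+S_t}\big(\|A_1v\|^2+K^{-1}\|A_2v\|^2\big). \tag{5}$$

The distribution function $\varphi$ of the threshold satisfies $\varphi'=(\pi/\tau)\sqrt{\varphi(1-\varphi)}$. By Lemma 3(b,c) and Cauchy–Schwarz, the alarm probability $p(\lambda)$ obeys

$$\lambda^2p'(\lambda)^2\le C\,p(1-p). \tag{6}$$

*Auxiliary checks.* For the analysis only, insert a check before each decision. Let $V_t=S_t+\operatorname{span}(u_t)$. Take a $\frac1{10}$-net of the unit sphere of $P_{Z^\perp}V_t$ with at most $21^{r+1}$ points. For each net point $q$ in turn, make a toss with

$$\vartheta=\frac\pi2\min\{1,e^{\mu h(f(q)-1/2)}\},\qquad f(q)=\Big|\frac{\operatorname{dist}(A_1q,A_1Z)}{\sqrt h}-1\Big|,$$

where $\mu$ is a small constant. On heads, disclose $q$ and restart the check. Abort if $\dim Z$ reaches $J=\lceil h/100\rceil$. The strategy does not see these steps.

If a check ends with no heads, then $f<1/2$ on the net. The linear map $h^{-1/2}P_{(A_1Z)^\perp}A_1$ on $P_{Z^\perp}V_t$ then has norm at most $5/3$, and least singular value at least $\frac12-\frac16=\frac13$. Therefore

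$$\|P_{Z^\perp}v\|^2\le9\|A_1v\|^2/h\qquad\text{for all }v\in V_t. \tag{7}$$

*Costs.* We apply Lemma 4 twice, with $G$ equal to one block and the other block fixed. The fixed block is injective on $S_t$, so (5) is smooth in $G$. If $v$ is the minimizer, the gradients of $\lambda$ in the two blocks are $2A_1vv^T$ and $2K^{-1}A_2vv^T$.

By (7), $\|P_{Z^\perp}v\|^2\le9\lambda/h$. A decision is a toss with $\sin^2\vartheta=p(\lambda)$. By (6), its cost for $A_1$ is at most

$$\frac{p'^2}{p(1-p)}\cdot\frac{36\lambda^2}h\le\frac Ch,$$

and its cost for $A_2$ is at most $C/(Kh)$.

A check toss costs nothing for $A_2$. For $A_1$ it costs at most $4\vartheta^2\mu^2h\le\pi^2\mu^2h\sin^2\vartheta$. Let $H$ be the number of heads in all checks. The two divergences satisfy

$$\mathrm{KL}_1\le\frac{CN}h+\frac{\pi^2\mu^2h}2\,\mathbb EH,\qquad \mathrm{KL}_2\le\frac{CN}{Kh}. \tag{8}$$

Below we use the variational inequality $\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$.

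*Aborting is rare.* Let $H^*$ count the heads with $f(q)\ge1/4$. Under $\mathbb Q$ for the first block, the distance in $f(q)$ at a disclosure is a chi variable with between $0.99h$ and $h$ degrees of freedom. By (F2), $f(q)\ge1/4$ then has conditional probability at most $e^{-c_1h}$, for a universal $c_1>0$. Hence $\mathbb E_{\mathbb Q}e^{c_1hH^*-H}\le1$, and

$$c_1h\,\mathbb EH^*\le\mathrm{KL}_1+\mathbb EH. \tag{9}$$

Choose $\mu$ with $\pi^2\mu^2\le c_1$. A toss with $f(q)<1/4$ gives heads with probability at most $3e^{-\mu h/2}$. If the constant in $r\le cm$ is small enough, then

$$\mathbb E(H-H^*)\le3(N+J)21^{r+1}e^{-\mu h/2}\le e^{-\mu h/4}.$$

Together with (8) and (9), this gives $\mathbb EH\le CN/h^2$. By Markov's inequality, we abort with probability at most $CN/h^3$.

*The second block stays accurate.* Let $\mathcal E$ be the event that, in some round that is reached, $\|A_2v\|<\frac12\sqrt h\,\|v\|$ for some $v\in V_t$.

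Fix $t$. List the vectors disclosed during checks, and extend them to $J+r+1\le h/10$ orthonormal vectors whose span contains $V_t$. If round $t$ is not reached, extend them arbitrarily. Under $\mathbb Q$ for the second block, the image of each vector is standard Gaussian given the preceding images. So (F3) and a union bound over $t$ give $\mathbb Q(\mathcal E)\le e^{-2c_2h}$, for a universal $c_2>0$. Taking $F=c_2h\mathbf 1_{\mathcal E}$ and using (8),

$$\mathbb P(\mathcal E)\le\frac{CN}{Kh^2}+e^{-c_2h}.$$

Suppose there is no abort and $\mathcal E$ does not occur. By (5), every round in which $\mathcal H_1$ holds has $\lambda\ge hM^2/(36K\sigma^2n)\ge4\tau$. Lemma 3(a) completes the proof, since the exponentially small terms are at most $CN/m^3$. □
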